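# Entrywise Accurate Solution of Markov Renewal Equations in Almost-Linear Time, for Fixed-Point Kernels with a Fixed Number of States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time Markov renewal equations on a horizon of length $N$, with a substochastic $s\times s$ kernel and a nonnegative forcing term given by $b$-bit fixed-point numbers. The coefficient recursion has small relative error but quadratic cost. Inversion by the fast Fourier transform (FFT) is quasi-linear but loses the small coefficients. We prove that a deterministic algorithm computes every entry of every coefficient with relative error at most $\varepsilon$ in time $N^{1+o(1)}$, when $s$ is fixed and $b+\log(1/\varepsilon)=N^{o(1)}$. Zero and exponentially small coefficients are included, and the exponent of $N$ is optimal. No irreducibility, aperiodicity or regularity of the sojourn laws is assumed. The proof combines a sumset estimate for bands of coefficients of comparable size with a randomized reordering of Markov renewal paths, which is carried out by weighted automata. The result applies to transition probabilities, first-entrance distributions, reliability and nonnegative rewards. It is an asymptotic complexity bound, with large constants.

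## 1. Introduction

The transition probabilities, first-entrance laws and reliability of a discrete-time semi-Markov model solve Markov renewal equations $V=r+q*V$ (Barbu and Limnios, 2008). In dependability studies the coefficients of interest are often the smallest ones. Failure rates, likelihoods and probabilities conditioned on a rare event require their leading digits, which an absolute error bound does not provide.

Kordalis and Trevezas (2026) computed the inverse $\psi=(e_0-q)^{(-1)}$ by FFT-based Newton iteration and Gauss–Jordan elimination. For fixed $s$, they reduced the operation count from $\mathcal O(N^2)$ to $\mathcal O(N\log N)$, with normwise roundoff and residual bounds. The recursion which these methods replace has a stronger accuracy property. It adds and multiplies nonnegative numbers only, so every coefficient has small relative error. The present paper shows that this property is compatible with an almost-linear cost, for every fixed-point kernel on a fixed state space.

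Relative accuracy has a long history in applied probability. Grassmann, Taksar and Heyman (1985) removed subtractions from the computation of stationary distributions, and Panjer and Wang (1993) analysed the stability of nonnegative recursions. Bini et al. (2016) pointed out that FFT methods for block Toeplitz matrices do not guarantee componentwise stability. Grübel and Hermesmeier (1999) used exponential tilting to control aliasing. Wilson and Keich (2016) combined a tilt with a splitting by magnitude, at a cost which depends on the range left after tilting. Van der Hoeven (2008) and Bui (2026) multiplied polynomials in quasi-linear time, with an error that is small relative to a log-concave envelope of the coefficients.

A renewal sequence can lie far below such an envelope. If $s=1$ and $q(m)=q(m+1)=1/2$, then
$$
\psi(nm+j)=2^{-n}\binom nj,\qquad 0\le j\le n<m .
$$
The coefficient $\psi(nm)=2^{-n}$ lies between two coefficients that are at least $1/m$. After any tilt, one of them is still at least $2^n/m$ times as large.

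Related questions have been studied in the theory of algorithms. Ghadiri, Nguyen and Yang (2026) determined the entries of the solution of a linear system in decreasing order of magnitude. Farfan, Ghadiri and Yang (2025) made this method almost linear in the number of nonzero entries, for symmetric diagonally dominant M-matrices. A renewal matrix is not symmetric and may have of order $N^2$ nonzero entries. The all-target change-making problem is a $(\min,+)$ counterpart of the scalar renewal equation. Chan and He (2022) solved it in time $\widetilde{\mathcal O}(N^{4/3})$, and Deng, Mao and Zhong (2023) in time $\widetilde{\mathcal O}(N)$. The latter method propagates one optimal representation of each target, whereas a renewal coefficient is a sum over all representations. Chen et al. (2026) approximated a single knapsack count by a randomized method, in time almost linear in the number of items plus $1/\varepsilon$. To our knowledge, the result proved here is new even for $s=1$.

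The nearest results are compared in Table 1.

| Work | Method and guarantee | Difference in the present paper |
|---|---|---|
| Coefficient recursion; Panjer and Wang (1993) | Entrywise relative error at quadratic cost | Almost-linear cost |
| Kordalis and Trevezas (2026) | FFT inversion with normwise error control | Relative error for every entry |
| van der Hoeven (2008); Wilson and Keich (2016); Bui (2026) | Tilted products; accuracy or cost depends on the shape of the sequences | No condition on shape or support |
| Farfan, Ghadiri and Yang (2025) | Symmetric systems; cost measured by the nonzero matrix entries | Block triangular Toeplitz systems; cost measured by $N$ |
| Deng, Mao and Zhong (2023) | One optimal path per target, with one state | All paths, with any fixed number of states |

*Table 1. Earlier approaches, compared with the present result for fixed-point data and fixed $s$.*

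The proof has three parts. First, the equation is replaced by an equivalent one with a small kernel, so that the coefficients can be treated in bands of decreasing magnitude. Second, a sumset estimate shows that about $N/m$ equally spaced bands can be convolved with the transitions of length about $m$, at a total cost close to $N$. Long transitions must therefore be applied rarely, and in advance of their use. Third, since a path may use its long transitions in bursts, its transitions are reordered so that the long ones are evenly spread, without changing its weight or duration.

The decreasing threshold follows Ghadiri, Nguyen and Yang (2026). Sparse convolution was applied to structured $(\min,+)$ problems by Bringmann and Cassis (2023). We also use the last-exit representation of walks (van Aardenne-Ehrenfest and de Bruijn, 1951; Whittle, 1955), the approximate counter of Morris (1978), and maximal dissociated sets (Tao and Vu, 2006). The new elements are the sumset estimate, the reordering and their combination.

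The main theorem and the algebraic reductions are in Section 2. The reordering is constructed in Section 3 and the algorithm in Section 4. Semi-Markov applications follow in Section 5, and limitations are discussed in Section 6. The longer proofs are collected in the appendices.

## 2. Markov renewal equations and relative accuracy

Write $E=\{1,\ldots,s\}$ and $I_N=\{0,\ldots,N-1\}$. For matrix sequences, $(A*B)(k)=\sum_{l=0}^kA(l)B(k-l)$, and $e_0$ is the identity for this product. Scalar sequences are identified with polynomials modulo $x^N$. Inequalities between sequences hold for every entry and every $k\in I_N$. Logarithms are to base two.

A sequence $q$ of nonnegative $s\times s$ matrices is a *substochastic kernel* if
$$
q(0)=0,\qquad \sum_{j\in E}\sum_{k\ge1}q_{ij}(k)\le1,\quad i\in E .
$$
For a sequence $r$ of nonnegative column vectors, the Markov renewal equation and its solution are
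$$
V=r+q*V,\qquad V=\psi*r,\qquad \psi=(e_0-q)^{(-1)} . \tag{2.1}
$$
A *$b$-bit number* is an element of $[0,1]\cap2^{-b}\mathbb Z$. Time is measured on a random-access machine with logarithmic cost. Results are returned as floating-point numbers whose exponents are stored in binary.

### 2.1. Main result

**Theorem 2.1.** *Let $N\ge2$, $b\ge1$ and $0<\varepsilon\le1/2$, and put $p=b+\lceil\log(N/\varepsilon)\rceil$. Let $q$ be a substochastic kernel, and suppose that the entries of $q(k)$ and $r(k)$, $k\in I_N$, are $b$-bit numbers. For every integer $1\le J\le\log N$, a deterministic algorithm computes $\widehat V$ such that*
$$
(1-\varepsilon)V_i(k)\le\widehat V_i(k)\le V_i(k),\qquad i\in E,\quad k\in I_N,
$$
*in time*
$$
N^{1+1/J}(sp)^{\mathcal O(s^2J)} . \tag{2.2}
$$
*The implied constant is absolute.*

The choice $J=\lceil s^{-1}\sqrt{\log N/\log(sp)}\,\rceil$ gives the time
$$
N\cdot2^{\mathcal O\left(s\sqrt{\log N\,\log(sp)}+s^2\log(sp)\right)} .
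$$
This is $N^{1+o(1)}$ whenever $s^2\log(sp)=o(\log N)$, and in particular when $s$ is fixed and $p=N^{o(1)}$. The exponent cannot be lowered, because $N$ coefficients are returned.

From now on, "poly" denotes a quantity bounded by $(sp)^{\mathcal O(1)}$. We set
$$
d=s^2J,\qquad \Gamma=\lceil N^{1/J}\rceil,
$$
and let $\beta$ be the largest power of two not exceeding $1/(8d)$.

### 2.2. Reduction to a small kernel

The first step uses the residual of an inverse that has been rounded downwards.

**Proposition 2.2.** *In time $N\cdot\mathrm{poly}$, one can compute a matrix sequence $h$ with $h(0)=0$, a vector sequence $g$, and a power of two $\lambda$, such that*
$$
V=\lambda\,(e_0-h)^{(-1)}*g\quad\text{on }I_N .
$$
*The entries of $h$ and $g$ are poly-bit numbers not exceeding $\beta/(2N)$.*

### 2.3. Walks and exit words

Add a terminal vertex $\dagger$ to $E$ and set $h_{v\dagger}=g_v$. A *step* is a triple $(v,w,a)$ with $a\in I_N$ and $h_{vw}(a)>0$. It has duration $a$ and weight $h_{vw}(a)$. Along a walk, durations are added and weights are multiplied.

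Fix $i\in E$. For $i\in S\subseteq E$, let $F_S$ be the sum of $(\text{weight})\,x^{\text{duration}}$ over the walks from $i$ to $\dagger$ whose set of visited vertices in $E$ is exactly $S$. Then
$$
V_i=\lambda\sum_{S\ni i}F_S . \tag{2.3}
$$
The vertex $i$ and the set $S$ remain fixed until the end of Section 4.

For $v,w\in S$, let $c_{wv}$ be the least duration of a walk from $w$ to $v$ within $S$. Thus $c_{vv}=0$, and $c_{wv}=\infty$ if there is no such walk. The *span* of the step $(v,w,a)$ is $a+c_{wv}$.

A *type* is a triple $e=(v,w,j)$ with $v,w\in S$ and $0\le j<J$. Its tail is $v$ and its head is $w$. There are at most $d$ types. Define
$$
A_e=\{a+c_{wv}:h_{vw}(a)>0\}\cap[\Gamma^j,\Gamma^{j+1})\cap I_N,
\qquad
C_e=\beta^{-1}\sum_{a:\,a+c_{wv}\in A_e}h_{vw}(a)x^a .
$$
The coefficients of $C_e$ have sum at most $1/2$, and its constant coefficient is zero. For a vector $K=(K_e)$ of nonnegative integers, write $C^K=\prod_eC_e^{K_e}$.

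A *last-exit map* is a map $T:S\to S\cup\{\dagger\}$ which has no cycle and takes the value $\dagger$ exactly once. Set
$$
G_T=\prod_{v\in S}h_{v,T(v)},\qquad \iota_v=\mathbf 1_{\{v=i\}}+|T^{-1}(v)|-1 .
$$
Then $\iota_v\ge-1$ and $\sum_{v\in S}\iota_v=0$.

Consider a tuple $\mathbf u=(u_v)_{v\in S}$, where $u_v$ is a word whose letters are types with tail $v$. Its *count vector* $K=K(\mathbf u)$ gives the number $K_e$ of occurrences of each type. We write $K_v$ for the length of $u_v$ and $|\mathbf u|=\sum_vK_v$. The tuple is *balanced* for $T$ if
$$
K_v=\iota_v+\sum_{e\text{ with head }v}K_e,\qquad v\in S . \tag{2.4}
$$

**Proposition 2.3.** *The following statements hold.*

*(a) Modulo $x^N$,*
$$
F_S=\sum_TG_T\sum_{\mathbf u\text{ balanced for }T}\beta^{|\mathbf u|}C^{K(\mathbf u)} . \tag{2.5}
$$

*(b) Every nonzero term of (2.5) satisfies*
$$
K_v<N\quad(v\in S),\qquad K_e<N/\Gamma^j\quad(e=(v,w,j)). \tag{2.6}
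$$

*(c) Let $h_{\min}$ be a positive lower bound for the positive entries of $h$. Then*
$$
h_{\min}^s\,x^\tau F_S\le F_S,\qquad \tau\in\textstyle\bigcup_eA_e . \tag{2.7}
$$

Propositions 2.2 and 2.3 are proved in Appendix A.

## 3. Interleaving of exit words

The terms of (2.5) are products of commuting series. The words $u_v$ may therefore be read in any interleaved order. We construct an order which needs little memory and spreads each type evenly.

Let $L$ be the least integer such that $L\ge11$ and
$$
10\,d\,3^sN^{d+1}2^{-L}\le\varepsilon . \tag{3.1}
$$
Put $R=160sL$ and $M=12sR$. These three numbers are poly.

### 3.1. A randomized reading

The length of each word is estimated by a counter $\chi_v$. It starts at zero and, for each letter of $u_v$, increases by one with probability $2^{-\lceil\chi_v/L\rceil}$. At the end of the word it returns $\mu_v=\lceil\chi_v/L\rceil$. Notice that $\mu_v=0$ exactly when $u_v$ is empty.

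Given $\mu=(\mu_v)$, let $o$ be the first vertex at which $\mu_v$ is largest, and define
$$
\Lambda=2^{\mu_o},\qquad \rho_v=2^{\mu_v}/\Lambda,\qquad \pi_e=\lceil\Lambda\Gamma^j/N\rceil\quad(e=(v,w,j)).
$$

The *reading with parameter $\mu$* uses registers $y_v$, initially equal to $\iota_v$. Reading a letter subtracts one from the register of its tail and adds one to the register of its head. A vertex is *open* while its word has an unread letter, and *closed* otherwise. As long as $o$ is open, the following *tick* is repeated.

1. For each open $v\ne o$, draw an independent binomial variable $n_v$ with parameters $y_v+R$ and $\rho_v$.
2. Read the next letter of $u_o$. For each open $v\ne o$, read the next $n_v$ letters of $u_v$, or all remaining letters if there are fewer.

This rule preserves $y_v\ge-R$ for $v\ne o$, as well as $\sum_vy_v=0$. If $\mathbf u$ is balanced, reading all letters brings every register to zero. The register of a closed vertex can only increase, so in this case
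$$
y_v\le0\quad\text{for every closed }v . \tag{3.2}
$$
Put
$$
Y=\sum_{v\ne o,\ v\text{ open}}(y_v+R).
$$
The reading is *successful* if $Y<sR$ after every tick and all vertices are closed when it stops. It is *regular* if it has at most $16L\Lambda$ ticks and, for every type $e$, any $\pi_e$ or fewer consecutive ticks read at most $M$ letters of type $e$.

The offset $R$ lets the other words run ahead of $u_o$. This is what makes them finish in time.

**Proposition 3.1.** *Fix $T$ and a count vector $K$ satisfying (2.4) and (2.6). Choose $\mathbf u$ uniformly among the tuples with count vector $K$. Obtain $\mu$ from the counters, and then read $\mathbf u$ with parameter $\mu$, using independent random choices. With probability at least $1-\varepsilon/2$, one has $\max_v\mu_v\le\log N$ and the reading is successful and regular.*

### 3.2. Weighted automata

Random choices are now replaced by weights. For each $T$ and each $\mu\in\{0,\ldots,\lfloor\log N\rfloor\}^S$, define an automaton $\mathcal A=\mathcal A_{T,\mu}$ as follows.

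A state consists of the set of open vertices, counters $0\le\chi_v\le L\mu_v$, and registers satisfying
$$
|y_v|\le sR,\qquad y_v\ge-R\ \ (v\ne o),\qquad Y<sR .
$$
Initially $y=\iota$, the counters are zero, and $v$ is open exactly when $\mu_v>0$. A state is accepting if all vertices are closed, $y=0$, and $\lceil\chi_v/L\rceil=\mu_v$ for every $v$. Thus $\mu$ is guessed at the start and checked at the end.

Transitions leave only the states in which $o$ is open, and each transition performs one tick. Whenever a letter is read, the automaton chooses its type, chooses whether it is the last letter of its word, and updates the counter of that word. The weight is the probability of the binomial and counter outcomes, multiplied by $\beta$ for each letter. The *demand* is the count vector of the letters read. Transitions that leave the state set are deleted. Transitions with the same source, target and demand are merged by adding their weights.

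For a run $\gamma$, let $\omega(\gamma)$ be the product of its weights and $K(\gamma)$ the sum of its demands. Define
$$
\Phi_{\mathcal A}=G_T\sum_\gamma\omega(\gamma)C^{K(\gamma)},
$$
where the sum is over the runs from the initial state to an accepting state. Regularity depends only on the sequence of demands. Let $\Phi_{\mathcal A}^{\mathrm{reg}}$ be the same sum restricted to regular runs.

**Proposition 3.2.** *Each automaton has $(sp)^{\mathcal O(d)}$ states and transitions, and can be constructed in time $(sp)^{\mathcal O(d)}$. Its weights are poly-bit numbers, and those leaving any state have sum at most $1/4$. Moreover,*
$$
(1-\varepsilon/2)F_S\le\sum_{\mathcal A}\Phi^{\mathrm{reg}}_{\mathcal A}\le\sum_{\mathcal A}\Phi_{\mathcal A}\le F_S . \tag{3.3}
$$

Propositions 3.1 and 3.2 are proved in Appendix B.

## 4. Sparse convolution and evaluation

We use the following case of Theorem 1 of Bringmann, Fischer and Nakos (2022). Two nonzero $0$–$1$ vectors of length $N$, given by their supports $X$ and $A$, can be convolved deterministically in time $|X+A|\,(\log 2N)^{\mathcal O(1)}$. Here $X+A=\{k+a:k\in X,\ a\in A\}$. By treating each pair of binary digits separately, nonzero vectors of nonnegative integers with poly bits can be convolved exactly in time $|X+A|\cdot\mathrm{poly}$.

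### 4.1. Sumsets of level bands

A subset $Z$ of $A$ is a *signed basis* of $A$ if every element of $A$ is a combination of the elements of $Z$ with coefficients in $\{-1,0,1\}$.

**Proposition 4.1.** *Let $A\subseteq\{1,\ldots,m\}\cap I_N$.*

*(a) A signed basis $Z$ of $A$ with $n=\mathcal O(\log N)$ elements can be found in time $N(\log 2N)^{\mathcal O(1)}$.*

*(b) Let $B,D,\Delta,\pi$ be positive integers. Suppose that $\phi:\mathbb Z\to[0,\infty]$ satisfies*
$$
\phi(k+\tau)\le\phi(k)+B,\qquad k\in\mathbb Z,\quad\tau\in Z, \tag{4.1}
$$
*and put $X_\ell=\{k\in I_N:\ell-\Delta<\phi(k)\le\ell\}$. Then*
$$
\sum_{0\le\ell<D,\ \pi\mid\ell}|X_\ell+A|\le2N(1+\Delta+4nB)+\frac{2nmD}{\pi} . \tag{4.2}
$$

*Proof.* (a) Starting from the empty set, add to $Z$ an element of $A$ which is not a signed combination of those already chosen, as long as there is one. The subset sums of $Z$ are distinct, since a nontrivial relation would express its most recently chosen element through earlier ones. Hence $2^n\le nN+1$ and $n=\mathcal O(\log N)$. The signed combinations are kept in a table indexed by $[-nN,nN]$, which is updated $n$ times.

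(b) Replace $\phi$ by $\min(\phi,D)$. This preserves (4.1) and the sets $X_\ell$ with $\ell<D$. Put $\sigma=\sum_{\tau\in Z}\tau\le nm$. For $a\in A$, both $\sigma+a$ and $\sigma-a$ are combinations of $Z$ with coefficients in $\{0,1,2\}$. If $z=k+a$, it follows that
$$
\phi(z+\sigma)\le\phi(k)+2nB,\qquad \phi(k)\le\phi(z-\sigma)+2nB .
$$
Therefore $z\in X_\ell+A$ implies
$$
\phi(z+\sigma)-2nB\le\ell<\phi(z-\sigma)+2nB+\Delta .
$$
This interval has nonnegative length, because $\phi(z+\sigma)\le\phi(z-\sigma)+2nB$. The number of multiples of $\pi$ in it is at most
$$
1+\frac{\Delta+4nB+\phi(z-\sigma)-\phi(z+\sigma)}{\pi}.
$$
Sum over $0\le z<2N$. The differences telescope and have sum at most $2\sigma D$, which gives (4.2). ∎

### 4.2. Evaluation of an automaton

Fix $\mathcal A=\mathcal A_{T,\mu}$ and a tolerance $0<\eta\le1/2$ with $\log(1/\eta)=\mathrm{poly}$. Let $\kappa\le1/2$ be a power of two which bounds from below $h_{\min}^s$, the positive transition weights, and the positive coefficients of $G_T$ and of all $C_e$. We may take $\log(1/\kappa)=\mathrm{poly}$. Let $Z$ be the union of the signed bases of the sets $A_e$ given by Proposition 4.1.

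Factors $C_e$ will be multiplied in before the automaton demands them. A *configuration* $\xi$ consists of a state of $\mathcal A$ and, for each type $e$, a *stock* $m_e\in\{0,\ldots,M\}$ and a bit which says whether $e$ is *sealed*. The stock counts the factors already multiplied in but not yet used. A sealed type receives no further factor. A configuration is *terminal* if its state is accepting, all stocks are zero and all types are sealed.

Let $\Xi=(sp)^{\mathcal O(d)}$ be the number of configurations, and set
$$
\begin{aligned}
B&=\lceil\log(4\Xi)\rceil+(1+dM)\log(1/\kappa), & D&=2B(16L\Lambda+2),\\
H&=D(dM+1), & \Delta&=2B+\lceil\log(2HN\Xi/\eta)\rceil .
\end{aligned}
$$
Since $\Lambda\le N$, the numbers $B$, $\Delta$, $D/\Lambda$ and $H/\Lambda$ are poly.

The algorithm stores a sparse nonnegative series $f_\xi$ for each configuration, and an output series $\widehat\Phi_{\mathcal A}$. A pair $(\xi,k)$ with $k\in I_N$ is a *cell*, and its value is $f_\xi(k)$. At the start, $f_\xi=G_T$ if $\xi$ has the initial state and zero stocks, whatever its seals. All other series are zero. There are two operations, each applied simultaneously to all the values concerned.

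- **Draw$(e)$.** For every $\xi$ in which $e$ is unsealed and $m_e<M$, remove $f_\xi$. Add $f_\xi C_e$ to each of the two configurations obtained by increasing $m_e$ by one and leaving $e$ either sealed or unsealed.
- **Advance$(\ell)$.** Remove every value $f_\xi(k)\ge2^{-\ell}$. If $\xi$ is terminal, add it to $\widehat\Phi_{\mathcal A}(k)$. Otherwise, for every transition from the state of $\xi$ whose demand does not exceed the stocks, multiply the value by the transition weight and add it to the cell $(\xi',k)$. Here $\xi'$ has the target state, the stocks reduced by the demand, and the same seals.

The algorithm runs through the *rounds* $\ell=0,\ldots,D-1$. In round $\ell$ it performs Draw$(e)$ $M$ times for every $e$ with $\pi_e\mid\ell$, and then Advance$(\ell)$. There are at most $H$ operations. After each operation, the cell values and the output are rounded down to $\lceil\log(2H/\eta)\rceil$ significant bits.

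It remains to say which values are discarded. For $k\in\mathbb Z$, let $\phi_\xi(k)$ be the least value of $\ell+nB$ such that
$$
k=k'+\tau_1+\cdots+\tau_n,\qquad n\ge0,\quad \tau_1,\ldots,\tau_n\in Z,
$$
and the cell $(\xi,k')$ is nonzero at the beginning of an operation of round $\ell$. Set $\phi_\xi(k)=\infty$ if there is no such representation. Each operation of round $\ell$ starts by *pruning*, that is, setting to zero, the cells with
$$
\phi_\xi(k)\le\ell-\Delta . \tag{4.3}
$$
This test depends only on earlier rounds, so the definition is not circular.

**Proposition 4.2.** *The algorithm takes time $N\Gamma(sp)^{\mathcal O(d)}$, and its output satisfies*
$$
\Phi_{\mathcal A}^{\mathrm{reg}}-2\eta F_S\le\widehat\Phi_{\mathcal A}\le\Phi_{\mathcal A} . \tag{4.4}
$$

Appendix C contains the proof. The main theorem now follows.

*Proof of Theorem 2.1.* Apply Proposition 2.2. For fixed $i$ and $S$, there are at most $n_0=\lceil(s+1)(1+\log N)\rceil^s$ automata. For each of them, the numbers $c_{wv}$, the series $C_e$ and $G_T$, and the set $Z$ are computed exactly in time $N\cdot\mathrm{poly}$. Evaluate each automaton with $\eta=\varepsilon/(8n_0)$. By (3.3) and (4.4),
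$$
(1-3\varepsilon/4)F_S\le\sum_{\mathcal A}\widehat\Phi_{\mathcal A}\le F_S .
$$
Form the sums over $\mathcal A$ and $S$ in (2.3) with downward rounding. The terms are nonnegative, so poly significant bits keep the additional relative loss below $\varepsilon/4$. There are at most $s2^sn_0=(sp)^{\mathcal O(s)}$ evaluations in all, and $\Gamma\le2N^{1/J}$. This proves (2.2). ∎

## 5. Semi-Markov quantities

The fixed-point assumption can be replaced by a lower bound on the positive data.

**Corollary 5.1.** *Theorem 2.1 remains true for a real substochastic kernel $q$ and a real forcing term $r$ under the following assumption. Each entry on $I_N$ is zero or belongs to $[2^{-b},1]$, and is supplied as a lower approximation with $\mathcal O(p)$ bits and relative error at most $\varepsilon/(4N)$.*

*Proof.* Round the supplied values down to $(p+2)$-bit numbers. Each entry then has relative error at most $\varepsilon/(2N)$, and the kernel remains substochastic. Every $V_i(k)$ is a sum of products of at most $N$ entries, so its relative decrease is at most $\varepsilon/2$. Apply Theorem 2.1 with tolerance $\varepsilon/2$. ∎

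For an empirical kernel based on $n$ observed transitions, one may take $b=\mathcal O(\log n)$. For discretized Lognormal sojourn laws with fixed parameters and a fixed grid step, $b=\mathcal O(\log^2N)$ suffices for the kernel and its survival functions.

### 5.1. Discrete time

Let $q$ be a semi-Markov kernel with $b$-bit entries on $I_N$. The diagonal survival matrix
$$
\overline H(k)=\operatorname{diag}\Bigl(1-\sum_{j\in E}\sum_{l\le k}q_{ij}(l):i\in E\Bigr)
$$
has $b$-bit entries and is computed exactly. Let $E=\mathcal U\cup\mathcal D$ be a partition into up and down states. Each column of each quantity in Table 2 solves (2.1). It is therefore obtained with relative error $\varepsilon$ in time (2.2).

| Quantity | Kernel | Forcing term |
|---|---|---|
| Convolutional inverse $\psi$ | $q$ | $e_0$ |
| Transition probabilities | $q$ | $\overline H$ |
| First-entrance masses in $\mathcal D$ | $q_{\mathcal{UU}}$ | $q_{\mathcal{UD}}$ |
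| Reliability from each up state | $q_{\mathcal{UU}}$ | $\overline H_{\mathcal{UU}}\mathbf 1$ |
| Reward functional with $b$-bit rewards | $q$ | $r$ |

*Table 2. Quantities computed with entrywise relative accuracy.*

Reliability is obtained from its own renewal equation, which avoids subtracting a computed probability from one. Availability, unavailability, cumulative entrance probabilities and expected numbers of visits are nonnegative sums of the tabulated entries. They inherit the relative accuracy.

### 5.2. Continuous time

Let $\delta(k)$ be the increment of a continuous-time semi-Markov kernel over the $k$th grid interval, with $\delta(0)=0$. For a sampled forcing term $f$, the mean-value scheme of Kordalis and Trevezas (2026) is
$$
X(k)=f(k)+\frac12\sum_{l=1}^k\delta(l)\,[X(k-l+1)+X(k-l)] . \tag{5.1}
$$

**Corollary 5.2.** *If $\delta(1),\ldots,\delta(N)$ and $f(0),\ldots,f(N-1)$ have $b$-bit entries, each column of the solution of (5.1) can be computed on $I_N$ with entrywise relative error $\varepsilon$ in time (2.2).*

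*Proof.* One has $X(0)=f(0)$. Put $\overline\delta(k)=[\delta(k)+\delta(k+1)]/2$ and $\Theta=(I-\overline\delta(0))^{-1}$. The matrix $\Theta$ is nonnegative and has row sums at most two. For $1\le k<N$, set
$$
V(k)=\tfrac14X(k),\qquad q(k)=\Theta\,\overline\delta(k),\qquad r(k)=\tfrac14\Theta\bigl[f(k)+\tfrac12\delta(k)f(0)\bigr],
$$
and let these sequences vanish elsewhere. Then (5.1) becomes (2.1) on $I_N$. The entries of $r$ lie in $[0,1]$, and
$$
\sum_kq(k)\mathbf 1\le\Theta(\mathbf 1-\overline\delta(0)\mathbf 1)=\mathbf 1 .
$$
The entries of $q$ and $r$ are rational numbers with poly bits. By the Neumann series for $\Theta$, the positive ones are at least $2^{-\mathcal O(sb)}$. Corollary 5.1 applies, and replacing $b$ by $\mathcal O(sb)$ does not change (2.2). ∎

This statement concerns the solution of the discrete scheme. The discretization error is separate.

## 6. Discussion

For fixed-point substochastic kernels on a fixed state space, the entrywise accuracy of the coefficient recursion is attainable with the same horizon exponent as FFT inversion. The cost depends on the range of the input values, but not on the range of the solution, whose logarithm can be of order $Nb$.

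Removing the restriction on the input range would settle a different problem. Let $(a_k)$ and $(a'_k)$ be sequences of $n$ nonnegative integers, and put $t=\lceil\log n\rceil+2$. Following the encoding of Yuval (1976), take the three-state kernel
$$
q_{12}(k+1)=2^{-t(a_k+1)},\qquad q_{23}(k+1)=2^{-t(a'_k+1)},\qquad 0\le k<n .
$$
If $c_k=\min_l(a_l+a'_{k-l})$, then $2^{t(c_k+2)}\psi_{13}(k+2)\in[1,n]$. A lower approximation within a factor of two determines $c_k$. An almost-linear algorithm for arbitrary floating-point kernels would therefore give one for $(\min,+)$ convolution. Truly subquadratic algorithms for that problem are recent (Alman and Vassilevska Williams, 2026), and we know of no almost-linear one. Untruncated Poisson or Gamma laws require $b$ of order at least $N$ in Corollary 5.1, so our bound gives no gain for them.

The number of configurations is very large, and no practical speed-up is claimed. We have not determined whether the overhead $N^{o(1)}$ can be made polylogarithmic, or whether the dependence on $s$ can be made polynomial.

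## Appendix A. Algebraic reductions

We begin with Proposition 2.2.

*Proof.* Let $\theta$ be the largest power of two not exceeding $\beta/(2N)$. For $k=0,\ldots,N-1$, define $U(k)$ by rounding every entry of $e_0(k)+(U*q)(k)$ down to a multiple of $\theta$, and let $h(k)$ be the remainder. This is a recursion because $q(0)=0$. It gives $U(0)=I$ and $h(0)=0$. The entries of $h$ are multiples of $2^{-b}\theta$ in $[0,\theta)$.

By construction, $U*(e_0-q)=e_0-h$. Hence $\psi=(e_0-h)^{(-1)}*U$. Induction in $\psi=e_0+q*\psi$ shows that the entries of $\psi$ are at most one. Induction in $\psi=e_0+\psi*q$ gives $0\le U\le\psi$. Take for $\lambda$ the least power of two with $\lambda\ge sN/\theta$, and set $g=\lambda^{-1}U*r$.

The recursion is evaluated by the usual divide-and-conquer method (Hairer, Lubich and Schlichte, 1985). On an interval of indices, compute $U$ on the first half, add its contribution to the second half by one matrix polynomial product, and continue on the second half. After scaling, all products are exact products of integer polynomials with poly-bit coefficients. The total cost is $N\cdot\mathrm{poly}$. ∎

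We turn to Proposition 2.3.

*Proof.* Take a walk counted by $F_S$ with duration less than $N$. For each $v\in S$, list the steps leaving $v$ in their order of occurrence. The last steps define a map $T$. If $T(v)\in S$, the last exit from $T(v)$ occurs after that from $v$. Thus $T$ has no cycle. Exactly one step enters $\dagger$.

Every other exit $(v,w,a)$ from $v$ begins an excursion which returns to $v$ within $S$ and has duration at least $a+c_{wv}$. The excursions from $v$ do not overlap. Hence the spans of these exits have sum less than $N$. Each span lies in $[1,\Gamma^J)$, so each of these exits has a unique type. The types form a word $u_v$, and (2.6) holds. Counting the arrivals at $v$, including the start of the walk, and the $K_v+1$ departures gives (2.4).

Conversely, take $T$, a balanced tuple, and a step for each letter and for each pair $(v,T(v))$. Start from $i$ and use the listed exits of each vertex in order. By (2.4), an unused exit is available at each arrival in $S$. The walk therefore ends at $\dagger$.

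Suppose that some $v$ has an unused exit. Its last exit is then unused. Since the only step into $\dagger$ has been used, $T(v)\in S$. The vertex $T(v)$ has an unused entrance and hence, by (2.4), an unused exit. Repeating this argument produces a cycle of $T$, which is impossible. Thus all steps are used.

The two constructions are inverse to each other and preserve weight and duration. This proves (a) and (b).

For (c), let $\tau\in A_e$ with $e=(v,w,j)$. A step of span $\tau$, followed by a shortest walk from $w$ to $v$, is a closed walk in $S$ of duration $\tau$ with at most $s$ steps. Insert this fixed closed walk at the first visit to $v$. This is an injection from the walks counted by $F_S$ into themselves. It adds $\tau$ to the duration and multiplies the weight by at least $h_{\min}^s$. ∎

## Appendix B. Estimates for the randomized reading

We use two standard facts. If $X$ is a sum of independent Bernoulli variables and $m=\mathbb EX$, then
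$$
\mathbb P(X\ge t)\le2^{-t}\quad(t\ge6m),\qquad \mathbb P(X\le m/2)\le\exp(-m/8) \tag{B.1}
$$
(Mitzenmacher and Upfal, 2005, Theorems 4.4 and 4.5). If the probabilities of a law on $a$ symbols are multiples of $1/n$, then $n$ independent draws have exactly this empirical law with probability at least $(n+1)^{-a}$ (Cover and Thomas, 2006, Theorem 11.1.4).

The proof of Proposition 3.1 is divided into five steps.

*Proof.* Put $\nu_v=K_v+1\le N$.

**Step 1: the counters.** Run a counter on an infinite word. For $j\ge1$, stage $j$ consists of the letters read while $\lceil\chi/L\rceil=j$. It ends at its $L$th increment. The probability that it has fewer than $2^{j+1}$ letters is at most
$$
\binom{2^{j+1}}L2^{-jL}\le\frac{2^L}{L!}\le2^{-L}.
$$
By (B.1), the probability that it has more than $8L2^j$ letters is at most $2^{-L}$. Exclude these events for $1\le j\le N$ and for every vertex. The excluded probability is at most $2sN2^{-L}$.

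If $\mu_v\ge2$, stage $\mu_v-1$ was completed, so $K_v\ge2^{\mu_v}$. If $\mu_v=1$, then $K_v\ge1$. Also $K_v\le1+\sum_{j=1}^{\mu_v}8L2^j$. Consequently,
$$
2^{\mu_v}\le\nu_v\le16L2^{\mu_v},\qquad v\in S . \tag{B.2}
$$
In particular, $\mu_v\le\log N$.

The counters depend only on the word lengths, so conditioning on $\mu$ leaves $\mathbf u$ uniform. Fix a possible $\mu$ satisfying (B.2). If $\mu=0$, all words are empty and there is nothing to prove. Otherwise the reading has $K_o$ ticks, where
$$
\Lambda/2\le K_o<16L\Lambda .
$$

**Step 2: independent letters.** Consider words of the same lengths $K_v$ with independent letters. A letter of $u_v$ equals the type $e$ with tail $v$ with probability $K_e/\nu_v$, and is a blank with probability $1/\nu_v$. Let $\mathcal E$ be the event that the count vector is $K$. The word $u_v$ has no blank with probability $(K_v/\nu_v)^{K_v}\ge1/3$. The second standard fact then gives
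$$
\mathbb P(\mathcal E)\ge3^{-s}N^{-d}. \tag{B.3}
$$
Conditionally on $\mathcal E$, the tuple is uniform.

We extend the reading to these words by using labelled tokens. Place $\iota_v+R$ *initial* tokens at each open $v\ne o$. Their number is at most $(s-1)R+s$.

In each tick, one new token is *emitted*. It reads the next letter of $u_o$ and moves to the head of that letter. The tokens present at the start of the tick are then examined in order of their labels. A token at a vertex $v$ which is still open makes a *trial*: with probability $\rho_v$, it reads the next letter of $u_v$ and moves to its head. A token disappears if it reads a blank, arrives at $o$, or stands at a closed vertex.

In the absence of blanks, each open $v\ne o$ holds $y_v+R$ tokens between ticks, and this process is the reading of Section 3.1.

Unread letters are independent of the past, so each letter may be generated by the token which reads it. We may therefore give the tokens independent *free trajectories*, which follow the same rule but ignore the closing of vertices. A token follows its free trajectory until it disappears.

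**Step 3: the number of tokens.** Let $K_{vw}=\sum_jK_{(v,w,j)}$ and $p_{vw}=K_{vw}/\nu_v$. By (2.4),
$$
\sum_{v\in S}\nu_vp_{vw}=K_w-\iota_w\le\nu_w .
$$
The expected numbers of arrivals of an emitted free trajectory at the vertices $w\ne o$ form the least nonnegative solution of
$$
a_w=p_{ow}+\sum_{v\ne o}a_vp_{vw}.
$$
The preceding inequality shows that $(\nu_w/\nu_o)$ is a supersolution. Hence $a_w\le\nu_w/\nu_o$. Each arrival at $w$ is followed by a stay of mean $1/\rho_w$ ticks. By (B.2), the expected lifetime is at most
$$
\sum_{w\ne o}\frac{\nu_w}{\nu_o\rho_w}\le\frac{16sL\Lambda}{\nu_o}\le16sL .
$$
One token is emitted per tick. The number of emitted free trajectories alive after a given tick is therefore a sum of independent Bernoulli variables, with mean at most $16sL$. By (B.1), outside an event of probability at most $N2^{-L}$,
$$
\text{fewer than }96sL\text{ emitted tokens are present after each tick.} \tag{B.4}
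$$

A vertex $v\ne o$ closes after $K_v<16L2^{\mu_v}$ successful trials. In $32L\Lambda$ trials at $v$, the expected number of successes is $32L2^{\mu_v}$. By (B.1), outside an event of probability at most $s2^{-L}$, no vertex receives more than $32L\Lambda$ trials. An initial token which is present at the end has made $K_o\ge\Lambda/2$ trials. Thus
$$
\text{at most }64sL\text{ initial tokens are present at the end.} \tag{B.5}
$$

**Step 4: the demands.** Stop the process if the number of tokens after a tick reaches $sR$. Until then, a tick has at most $sR$ trials, where the emission is counted as a trial with $\rho_o=1$.

Fix $e=(v,w,j)$ and put $z=\Lambda\Gamma^j/N$. Given the past, a trial reads $e$ with probability at most
$$
\rho_v\frac{K_e}{\nu_v}\le\min\Bigl(1,\frac{K_e}{\Lambda}\Bigr)\le\min(1,1/z),
$$
by (B.2) and (2.6). Since $\pi_e=\lceil z\rceil$, one has $\pi_e\min(1,1/z)\le2$. The number of letters $e$ read in $\pi_e$ consecutive ticks of the stopped process is therefore stochastically dominated by a binomial variable with mean at most $2sR$. It exceeds $M=12sR$ with probability at most $2^{-L}$. There are at most $dN$ choices of a type and a starting tick.

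**Step 5: conclusion.** The exceptional events in Steps 3 and 4 have total probability at most $3dN2^{-L}$. Suppose that none of them occurs and that $\mathcal E$ holds. By (B.4), after every tick,
$$
Y<(s-1)R+s+96sL\le sR .
$$
The stopping rule of Step 4 is never used, and the reading is regular.

By (B.4) and (B.5), $Y<160sL=R$ at the end. Let $O$ be the set of vertices then open, so that $o\notin O$. From (3.2) and $\sum_vy_v=0$, we obtain $\sum_{v\in O}y_v\ge0$. Hence $Y\ge R|O|$, and $O$ is empty. The reading is successful.

By (B.3) and Step 1, the failure probability in the original model is at most
$$
2sN2^{-L}+3^sN^d\cdot3dN2^{-L}\le5d\,3^sN^{d+1}2^{-L}\le\varepsilon/2 ,
$$
where the last inequality is (3.1). ∎

It remains to establish Proposition 3.2.

*Proof.* There are at most $[2(2sR+1)(1+L\log N)]^s$ states. A tick reads at most $sR$ letters, so there are at most $(sR+1)^d$ demands.

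For a fixed source state, the merged weights are computed letter by letter. The intermediate data are the current vertex, the number of letters still to be read there, the counters, the open set and the partial demand. They take $(sp)^{\mathcal O(d)}$ values. All the probabilities involved are dyadic, and the weights have a common denominator $2^{\mathrm{poly}}$.

The choices made for one letter have total weight at most $2d\beta\le1/4$, while the outcomes of each random choice have total weight one. Every transition reads at least one letter. The outgoing weights therefore have sum at most $1/4$.

A successful reading of a balanced tuple respects the bounds on the registers. Indeed, $-R\le y_v\le0$ for closed $v\ne o$, the open vertices satisfy $Y<sR$, and $y_o=-\sum_{v\ne o}y_v$. A counter which returns $\mu_v$ never exceeds $L\mu_v$.

Before merging, an accepting run spells a tuple $\mathbf u$, and the condition $y=0$ forces this tuple to be balanced. For a balanced $\mathbf u$, the total weight of the accepting runs which spell it is therefore
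$$
\beta^{|\mathbf u|}\,\mathbb P(\text{the counters return }\mu\text{ and the reading with parameter }\mu\text{ is successful}).
$$
Here we use the independence of the random choices of the counters from those of the reading. Summing over $\mu$ and using (2.5) gives the upper bound in (3.3).

The same formula holds for regular runs, with "successful and regular" in place of "successful". The term $G_T\beta^{|\mathbf u|}C^{K(\mathbf u)}$ depends only on $T$ and the count vector. For each nonzero term, Proposition 2.3(b) allows us to apply Proposition 3.1. Averaging over the tuples with that count vector gives the lower bound. ∎

## Appendix C. Error and cost of the evaluation

This appendix proves Proposition 4.2. The subscript $\mathcal A$ is omitted.

*Proof.* **Step 1: range of the stored values.** Before each operation of round $\ell$,
$$
\sum_\xi\max_kf_\xi(k)\le4\Xi2^{-\ell}.
$$
This holds initially because the coefficients of $G_T$ are at most one. Pruning and rounding do not increase the left-hand side. Neither does a draw, which creates two copies of a convolution with a series of coefficient sum at most $1/2$. After Advance$(\ell)$, the values left in place contribute at most $\Xi2^{-\ell}$, and the transferred values at most $\frac14\cdot4\Xi2^{-\ell}$. Their sum is the bound for round $\ell+1$.

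Every positive value in a configuration with total stock $|m|$ is at least $2^{-\ell}\kappa^{1+|m|}$. This holds initially. A draw increases the stock by one and multiplies by coefficients that are at least $\kappa$. An advance creates only contributions that are at least $2^{-\ell}\kappa$. Downward floating-point rounding preserves a lower bound which is a power of two. Consequently, before each operation of round $\ell$,
$$
f_\xi(k)>0\quad\Longrightarrow\quad2^{-\ell-B}\le f_\xi(k)\le2^{-\ell+B}. \tag{C.1}
$$

**Step 2: the upper bound.** For a configuration $\xi$ with stocks $m$, define
$$
W_\xi=\sum_\gamma\omega(\gamma)C^{K(\gamma)-m}.
$$
The sum is over the runs from the state of $\xi$ to an accepting state such that $K_e(\gamma)=m_e$ for sealed $e$ and $K_e(\gamma)>m_e$ for unsealed $e$. It is finite modulo $x^N$, since each transition has a nonzero demand and each $C_e$ is divisible by $x$.

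If a draw sends $\xi$ to $\xi'$ and $\xi''$, then $W_\xi=C_e(W_{\xi'}+W_{\xi''})$. If $\xi$ is terminal, then $W_\xi=1$. Otherwise, splitting the runs according to their first transition gives $W_\xi\ge\sum\omega\,W_{\xi'}$, where the sum is over the transitions used by an advance. Initially, $\sum_\xi f_\xi W_\xi=\Phi$. Hence, at all times,
$$
\widehat\Phi+\sum_\xi f_\xi W_\xi\le\Phi\le F_S . \tag{C.2}
$$
This proves the upper bound in (4.4).

**Step 3: the effect of pruning.** Suppose that $(\xi,k')$ is nonzero at the beginning of an operation of round $\ell'$. By (C.1) and (C.2),
$$
2^{-\ell'-B}x^{k'}W_\xi\le F_S .
$$
By (2.7), $2^{-B}x^\tau F_S\le F_S$ for every $\tau\in Z$. Applying this inequality repeatedly gives
$$
2^{-\phi_\xi(k)-B}x^kW_\xi\le F_S .
$$
A cell pruned in round $\ell$ therefore satisfies, by (4.3) and (C.1),
$$
f_\xi(k)\,x^kW_\xi\le2^{2B-\Delta}F_S . \tag{C.3}
$$

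**Step 4: the lower bound.** A *history* consists of an accepting run $\gamma$, one monomial of $G_T$, and, for each type $e$, an ordered list of $K_e(\gamma)$ monomials of $C_e$. Its contribution is the product of $\omega(\gamma)$ and these monomials. The coefficient of the product is its weight and the degree is its duration. The contributions sum to $\Phi$, and those with regular runs sum to $\Phi^{\mathrm{reg}}$. Only durations less than $N$ need be considered.

Fix the decisions of the actual execution, namely which cells were advanced and which were pruned. Each history then has a well-defined itinerary.

- It starts at the degree of its monomial of $G_T$, with $e$ sealed exactly when its list for $e$ is empty.
- When a draw acts on its configuration, it takes the next monomial of the list. The type is sealed if this is the last one.
- When its cell is advanced, it takes the next transition of $\gamma$. If the run is complete, its configuration is terminal and it enters the output.
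- It is lost if its cell is pruned, or if the stocks do not cover the transition it has to take.

Call the part of a history taken so far, together with its seals, its *prefix*. Distinct prefixes in a cell correspond to distinct terms in the sums formed by the algorithm. Each of the at most $H$ roundings loses a fraction at most $\eta/H$. By induction on the operations, the value of a cell is at least $1-\eta$ times the total weight of the distinct prefixes standing there. The same holds for the output and the histories which have entered it.

The completions of a prefix in configuration $\xi$ are counted by $W_\xi$. Since $1-\eta\ge1/2$, the histories lost by pruning one cell contribute at most $2f_\xi(k)x^kW_\xi$. At most $HN\Xi$ cells are pruned. By (C.3) and the choice of $\Delta$, the total contribution lost by pruning is at most
$$
2HN\Xi\,2^{2B-\Delta}F_S\le\eta F_S . \tag{C.4}
$$

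Consider now a regular history which is never pruned. After the draws of type $e$ in a round divisible by $\pi_e$, either its stock of $e$ equals $M$, or $e$ is sealed and the stock equals its entire remaining demand. It takes at most $\pi_e$ transitions before the next draws of this type. By regularity, they demand at most $M$ factors. Every type is drawn in round zero, so the stocks always suffice.

Put $t_0=16L\Lambda$. The history has at most $t_0$ transitions and at most $t_0dM$ monomials in its lists. Its weight is therefore at least
$$
\kappa^{1+t_0(1+dM)}\ge2^{-B(t_0+1)}.
$$
All its factors are at most one, so every prefix has at least this weight. The value of its cell is thus at least $2^{-B(t_0+2)}$. From round $B(t_0+2)$ onwards it is advanced in every round. It needs at most $t_0+1$ advances, and hence enters the output before round $D$.

Together with (C.4), this gives
$$
\widehat\Phi\ge(1-\eta)(\Phi^{\mathrm{reg}}-\eta F_S)\ge\Phi^{\mathrm{reg}}-2\eta F_S .
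$$

**Step 5: the cost.** Each function $\phi_\xi$ satisfies (4.1) for all $\tau\in Z$, by its definition. Its values on $I_N$ are maintained by Dijkstra's algorithm, with edges $k\to k+\tau$ of length $B$. A nonzero cell in round $\ell$ supplies the tentative value $\ell$, and all values up to $\ell$ are settled at the end of that round. Each cell is settled at most once and has at most $|Z|=\mathrm{poly}$ outgoing edges. Apart from the inspection of nonzero cells, this costs $N\Xi\cdot\mathrm{poly}$.

After pruning in round $\ell$, every nonzero cell satisfies
$$
\ell-\Delta<\phi_\xi(k)\le\ell . \tag{C.5}
$$
A cell therefore survives pruning in at most $\Delta(dM+1)$ operations. The removal of a value is charged to the operation which created it. The advances, the inspection of stored values, and the loops over configurations thus cost $N(sp)^{\mathcal O(d)}$ in total.

For the draws, fix $\xi$, a type $e=(v,w,j)$, and one of the $M$ repetitions. By (C.1), multiplication by a common power of two turns the coefficients of $f_\xi$ into integers with poly bits. The support of $C_e$ is a translate of $A_e$. If $X$ is the support of $f_\xi$, the product $f_\xi C_e$ is therefore computed and added to its destinations in time $(1+|X+A_e|)\cdot\mathrm{poly}$.

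By (C.5), Proposition 4.1 applies with $\phi=\phi_\xi$, $m=\Gamma^{j+1}$ and $\pi=\pi_e$. Since $\pi_e\ge\Lambda\Gamma^j/N$, the sizes $|X+A_e|$ over all rounds have sum at most
$$
2N(1+\Delta+4nB)+2n\,\Gamma^{j+1}\frac{DN}{\Lambda\Gamma^j}\le N\Gamma\cdot\mathrm{poly},
$$
where $n=\mathcal O(\log N)$. Summing over the at most $\Xi dM$ choices gives the total cost $N\Gamma(sp)^{\mathcal O(d)}$. ∎
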